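\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,enumerate,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\F{\mathbb{F}}
\def\Xcal{\mathcal{X}}
\def\Fcal{\mathcal{F}}
\def\Kcal{\mathcal{K}}
\def\Rcal{\mathcal{R}}
\newcommand{\Rall}{\Rcal_{\mathrm{all}}}
\newcommand{\Rcom}{\Rcal_{\mathrm{com}}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bt}{\mathbf{t}}
\newcommand{\bxi}{\boldsymbol{\xi}}
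\newcommand{\eps}{\varepsilon}
\newcommand{\One}[1]{\mathbf{1}\{#1\}}
\def\croc{\textsc{CROC}}
\def\conch{\textsc{CONCH}}

\title{Conformal root cause analysis is not universal\\ for i.i.d.\ segments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hore and Ramdas proved that a confidence set for the first of $K$ independent streams to change must be an instance of their conformal method, \croc{}, if it is valid for all exchangeable pre- and post-change segments. We show that this universality does not extend, even approximately, to sets that are valid for all i.i.d.\ segments. We construct a finite family of i.i.d.\ changepoint models, on a large alphabet that depends on the stream length, and a confidence set that is valid for arbitrary i.i.d.\ segments. On every member of the family it returns the root alone with probability close to one. On average over the family, every \croc{} set excludes a wrong stream barely more often than a rule that ignores the data.

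When the root changes after a constant fraction of the stream and the others change within the first half, the example works for long streams at miscoverage level $(\pi\Delta)^{-1/2}$, where $\Delta$ is the lead of the root. For two streams with unconstrained, interior changepoints, this order is sharp. If $\Delta\to\infty$ and an i.i.d.-valid set of level $o(\Delta^{-1/2})$ consistently isolates the root on a dominated family with given changepoints, then at any fixed level some \croc{} set consistently excludes the other stream. The main ingredient is a mixture of changepoint laws that is almost exchangeable and yet far from every mixture of i.i.d.\ laws. We build it from verifiable secret sharing.
\end{abstract}

\section{Introduction}

In this paper, we ask how much of distribution-free root cause analysis is captured by permutation methods. Several data streams monitor a system, each changes at some time, and the analyst wants a confidence set for the stream that changed first. \citet{croc} introduced Conformal Root Cause Analysis (\croc{}) for this task and proved that it is universal: every distribution-free confidence set is obtained from some \croc{} score. The theorem suggests that designing a good method is the same as designing a good score. Its hypothesis, however, is validity for \emph{exchangeable} segments, while the accompanying theory of efficiency concerns \emph{i.i.d.}\ segments. We show that an analyst who believes the i.i.d.\ model can lose essentially all power by restricting attention to \croc{}.

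Formally, write $[m]=\{1,\ldots,m\}$. We observe an array $\bX$ of $K\ge2$ streams $\bX^{[k]}=(X_{1,k},\ldots,X_{n,k})$ with entries in a space $\Xcal$. A configuration $\bxi\in[n]^K$ splits stream $k$ into a pre-change segment, its first $\xi_k$ entries, and a post-change segment. Let $\Rall$ be the set of configurations with a unique smallest coordinate. The index $k_\star$ of that coordinate is the \emph{root}, the other streams are \emph{followers}, and
\[
\Delta:=\min_{k\ne k_\star}(\xi_k-\xi_{k_\star})
\]
is the \emph{lead}. Let $\Rcom\subseteq\Rall$ consist of the configurations in which the followers share a changepoint.

\subsection{Two notions of distribution-free validity}

We compare the following two models. Neither restricts the marginal distributions.

\begin{assumption}\label{ass:exch}
The $2K$ segments are mutually independent, and each is exchangeable.
\end{assumption}

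\begin{assumption}\label{ass:iid}
The $2K$ segments are mutually independent, and each is i.i.d.
\end{assumption}

\begin{definition}
Let $\Rcal\subseteq\Rall$. A possibly randomized set $C(\bX)\subseteq[K]$ is \emph{exchangeably valid on $\Rcal$ at level $\alpha$} if $\P(k_\star\notin C)\le\alpha$ for every law that satisfies Assumption~\ref{ass:exch} with $\bxi\in\Rcal$. It is \emph{i.i.d.-valid} if the same holds with Assumption~\ref{ass:iid}.
\end{definition}

Conformal inference for changepoint locations was developed by \citet{mcp} and by \citet{conch}, whose method \conch{} is the single-stream predecessor of \croc{}. Later work treats the number of changes \citep{clocc}, corrupted observations \citep{yu}, and optimal localization rates with oracle scores \citep{clone}. The introduction of \citet{conch} poses the problem for i.i.d.\ segments, but the universality theorems for both \conch{} and \croc{} assume exchangeable validity.

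That the two assumptions differ for finite sequences is classical \citep{df}. For instance, a binary sequence has exactly $n/2$ ones with probability $O(n^{-1/2})$ under every i.i.d.\ law, whereas an exchangeable law can make this event certain; see \citet{vovk86}. This alone does not show a loss of power. The changepoint model that makes the event certain produces the sequence $0\cdots01\cdots1$, against which a permutation test gives far stronger evidence. In prediction, moreover, methods valid under the i.i.d.\ assumption are known to improve on conformal predictors only to a limited extent \citep{nvg,vovk25}. These are the closest results we know, and they might lead one to expect approximate universality here too.

A separation in power requires a change that leaves no trace in the \emph{order} of the observations, but can still be certified from their unordered \emph{multiset}, against every i.i.d.\ explanation. We construct such a change.

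\subsection{Our contributions}

\begin{itemize}
\item For $n\ge20$ and $0<a<n$, we construct a mixture of i.i.d.\ laws with changepoint $a$ that is arbitrarily close to exchangeable. It is concentrated on a symmetric event whose probability is at most $(\pi d)^{-1/2}$ under every i.i.d.\ changepoint law that changes $d\ge1$ steps before $\min(a,n-a)$ (Theorem~\ref{thm:key}).

\item We deduce that \croc{} is not universal for i.i.d.\ segments. If all changepoints lie in the first half and $\alpha\ge\max\{1/\xi_{k_\star},(\pi\Delta)^{-1/2}\}$, an i.i.d.-valid set isolates the root on a family where every \croc{} set has, on average, essentially trivial power (Theorem~\ref{thm:main}). For one stream changing at $n/2$, the corresponding gap for \conch{} is between bounded and linear size (Corollary~\ref{cor:conch}).

\item We prove a converse on $\Rall$, for dominated families with interior changepoints and a unique second-earliest stream. If the lead diverges and $\alpha$ times the square root of the largest lag tends to zero, this separation is impossible (Theorem~\ref{thm:converse}). For two streams the order $\Delta^{-1/2}$ is therefore sharp.

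\item We give a version with bounded likelihood ratios and a lead of $n/4$. We also show that, when the followers are known to share a changepoint, the separation can occur at levels far below $\Delta^{-1/2}$ (Section~\ref{sec:ext}).
\end{itemize}

\paragraph{Organization of the paper}
Section~\ref{sec:method} describes the construction, and Section~\ref{sec:failure} applies it to root cause analysis. Section~\ref{sec:sharp} gives the converse and Section~\ref{sec:ext} the two extensions. Section~\ref{sec:disc} discusses the scope of the results. The proofs are in Appendix~\ref{app}.

\section{Methodology}\label{sec:method}

\subsection{Background: \croc{} and its universality}

For a configuration $\bt$, let $\Pi_{\bt}$ be the group that permutes each stream within its two segments. Given a score $S$, \croc{} computes
\[
p_{\bt}=\frac1{|\Pi_{\bt}|}\sum_{g\in\Pi_{\bt}}\One{S(g\bX,\bt)\le S(\bX,\bt)}
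\]
and retains stream $k$ if $p_{\bt}>\alpha$ for some $\bt\in\Rcal$ with root $k$. Theorems~3.1 and~4.1 of \citet{croc} state that this set is exchangeably valid at level $\alpha$, and that every non-randomized exchangeably valid set at that level arises from some score. The second proof applies validity to the uniform law on an orbit of $\Pi_{\bt}$. That law satisfies Assumption~\ref{ass:exch}, but generally not Assumption~\ref{ass:iid}.

The discrepancy will be measured by the binomial probability
\[
\beta(m,d):=\max_{0\le p\le1}\binom md p^d(1-p)^{m-d}=\binom md\Bigl(\frac dm\Bigr)^{d}\Bigl(1-\frac dm\Bigr)^{m-d}.
\]
For integers $0<d<m$, it satisfies \citep[Chapter~10, Lemma~7]{ms}
\begin{equation}\label{eq:stirling}
\sqrt{\frac{m}{8d(m-d)}}\le\beta(m,d)\le\sqrt{\frac{m}{2\pi d(m-d)}}.
\end{equation}

\subsection{Observations that certify a count and hide the order}

Each observation will carry a random label. Half of the labels are secretly colored $0$ and are used before the change. The others are colored $1$ and are used after it. The color of each label is secret-shared among the \emph{other} labels, so that exactly $n$ shares recover it. A sample of $n$ distinct labels then reveals the color of every absent label. It thereby reveals how many observations have color $0$, but not which ones. Since validity must hold for arbitrary distributions, we also attach consistency checks which force any large set of compatible observations to come from a balanced coloring.

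The components are standard in cryptography. We use the secret sharing of \citet{shamir} and pairwise checks by bivariate polynomials \citep{bgw,cdm}. Sharing each secret among the other parties is a device from ad hoc private simultaneous messages \citep{bgik,bik}.

\paragraph{The key.}
Fix a prime $q>n^2$. Let $V=\F_q\setminus\{0\}$ be the set of labels and $N=(q-1)/2$. A coloring $\chi:V\to\{0,1\}$ is \emph{balanced} if it takes each value $N$ times. Draw a balanced $\chi$ uniformly. Independently for each $v\in V$, draw $f_v$ uniformly among the polynomials over $\F_q$ of degree at most $n-1$ with $f_v(0)=\chi(v)$. Define
\begin{equation}\label{eq:gh}
g_v(y)=\frac{f_v(y)^2-f_v(y)}{y},\qquad
h(y)=\frac1y\Bigl(\sum_{v\in V}(1-y/v)f_v(y)-N\Bigr).
\end{equation}
Both numerators vanish at zero, so these are polynomials. We assign to $f_v,g_v,h$ the \emph{degree bounds} $n-1$, $2n-3$, $n-1$, respectively.

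For each of these polynomials $p$, with degree bound $D$, independently draw $\tilde p(y,z)$ uniformly among the symmetric polynomials of degree at most $D$ in each variable with $\tilde p(y,0)=p(y)$. This set is nonempty, as it contains $p(y)+p(z)-p(0)$. The \emph{key} $\theta$ consists of all these draws.

\paragraph{The alphabet.}
Let $\Xcal$ be the finite set of tuples
\[
x=\bigl(u,\ (F_v)_{v\ne u},\ (G_v)_{v\ne u},\ H\bigr),
\]
where $u\in V$ is the label of $x$, and $F_v,G_v,H$ are univariate polynomials that obey the degree bounds of $f_v,g_v,h$ and satisfy
\begin{equation}\label{eq:local}
u\,G_v(0)=F_v(0)^2-F_v(0)\quad(v\ne u),\qquad
u\,H(0)=\sum_{v\ne u}(1-u/v)F_v(0)-N.
\end{equation}
A key assigns to each label $u$ the symbol
\[
M_\theta(u)=\bigl(u,\ (\tilde f_v(u,\cdot))_{v\ne u},\ (\tilde g_v(u,\cdot))_{v\ne u},\ \tilde h(u,\cdot)\bigr).
\]
It satisfies \eqref{eq:local} by \eqref{eq:gh}, because the term $v=u$ of the sum vanishes at $y=u$. For $i\in\{0,1\}$, let $P_i^\theta$ be the law of $M_\theta(U)$ with $U$ uniform on $\chi^{-1}(i)$. These are our pre- and post-change distributions.

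\paragraph{The certificate.}
Two symbols $x,x'\in\Xcal$ are \emph{compatible} if their labels $u,u'$ differ, $H(u')=H'(u)$, and
\[
F_v(u')=F'_v(u),\qquad G_v(u')=G'_v(u)\qquad\text{for all }v\notin\{u,u'\}.
\]
Suppose $x_1,\ldots,x_n$ are pairwise compatible, with labels $u_1,\ldots,u_n$, and write $F_v^{(i)}$ for the components of $x_i$. For each $v\in V\setminus\{u_1,\ldots,u_n\}$, interpolate the $n$ points $(u_i,F_v^{(i)}(0))$ by a polynomial of degree at most $n-1$, and call its value at zero $\hat\chi(v)$. The \emph{count} of the tuple is $N$ minus the number of these $v$ with $\hat\chi(v)=0$. Set
\[
E_a:=\{(x_1,\ldots,x_n)\in\Xcal^n:\text{ the entries are pairwise compatible and the count is }a\}.
\]
This event is invariant under permutations and does not depend on the key.

\begin{theorem}\label{thm:key}
Let $n\ge20$ and $\eps_q=n^2/(q-1)$. For every $a\in\{0,\ldots,n\}$ there is an exchangeable law $\nu_a$ on $\Xcal^n$ with the following properties. Let $\sigma\in\{0,1\}^n$ have exactly $a$ zeros, and put $P^\theta_\sigma=\bigotimes_{i=1}^nP^\theta_{\sigma_i}$.
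\begin{enumerate}[(i)]
\item \textnormal{\textbf{(The count is visible).}} For every key, $P^\theta_\sigma(E_a)\ge1-\eps_q$.
\item \textnormal{\textbf{(The order is hidden).}} The mixture $\E_\theta P_\sigma^\theta$ is within total variation distance $\eps_q$ of $\nu_a$.
\item \textnormal{\textbf{(The count is hard to imitate).}} Let $t\ge0$ be an integer with $d:=\min(a,n-a)-t\ge1$. If $X_{t+1},\ldots,X_n$ are i.i.d.\ from any law on $\Xcal$ and are independent of $(X_1,\ldots,X_t)$, then
\[
\P\bigl((X_1,\ldots,X_n)\in E_a\bigr)\le\beta(n-t,d)\le(\pi d)^{-1/2}.
\]
\end{enumerate}
\end{theorem}

Take $n$ even, $a=n/2$ and $t=0$. We obtain a sequence whose two halves are conditionally i.i.d.\ and whose law is as close to exchangeable as we wish. Nevertheless, its total variation distance from every mixture of i.i.d.\ laws is at least $1-\eps_q-\sqrt{2/(\pi n)}$.

The constant in part (iii) is the best possible as $\eps_q\to0$. Indeed, by Lemma~\ref{lem:dom}, a symmetric event with probability $1-\eps$ under $P_0^{a}\otimes P_1^{n-a}$ has probability at least $(1-\eps)\beta(n-t,d)$ under some law of the kind considered in (iii).

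\section{Failure of universality}\label{sec:failure}

Fix a configuration $\bxi$ with root $1$, and name two distinct symbols of $\Xcal$ as $\mathtt0$ and $\mathtt1$. For keys $\boldsymbol\theta=(\theta_2,\ldots,\theta_K)$, let $Q_{\boldsymbol\theta}$ be the following law with configuration $\bxi$ and independent observations. Stream $1$ changes from the constant $\mathtt0$ to the constant $\mathtt1$, and stream $k\ge2$ changes from $P_0^{\theta_k}$ to $P_1^{\theta_k}$. Each $Q_{\boldsymbol\theta}$ satisfies Assumption~\ref{ass:iid}. We write $\E_{\boldsymbol\theta}$ for the average over independent keys.

Algorithm~\ref{alg} is designed to have power at $\bxi$. Its validity does not require $\bxi$ to be the true configuration, and it does not use the keys.

\begin{algorithm}[t]
\caption{Root cause analysis by certified counts}\label{alg}
\KwIn{$\bX$ (data), $\bxi$ (target configuration, with root $1$)}
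\KwOut{$C$ (confidence set for the root)}
\eIf{$\bX^{[1]}=\mathtt0^{\xi_1}\mathtt1^{n-\xi_1}$ and $\bX^{[k]}\in E_{\xi_k}$ for all $k\ge2$}{$C\gets\{1\}$\;}{$C\gets[K]$\;}
\Return{$C$}
\end{algorithm}

\begin{theorem}[Non-universality]\label{thm:main}
Let $n\ge20$, $K\ge2$ and $\alpha,\eps\in(0,1)$. Suppose that $\xi_1<\xi_k\le n/2$ for all $k\ge2$, and that
\[
\alpha\ge\max\bigl\{1/\xi_1,\ (\pi\Delta)^{-1/2}\bigr\}.
\]
Choose a prime $q\ge1+Kn^2/\eps$, and let $C$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}[(i)]
\item $C$ is i.i.d.-valid on $\Rall$ at level $\alpha$. Its coverage guarantee also holds under arbitrary dependence between streams.
\item $Q_{\boldsymbol\theta}(C=\{1\})\ge1-\eps$ for every $\boldsymbol\theta$.
\item If $\Kcal$ is exchangeably valid at any level $\alpha'$ on $\Rall$, or even just on $\Rcom$, then
\[
\E_{\boldsymbol\theta}\,Q_{\boldsymbol\theta}(k\notin\Kcal)\le\alpha'+\eps\qquad\text{for every }k\ge2.
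\]
\end{enumerate}
\end{theorem}

Discarding each stream with probability $\alpha'$, without looking at the data, matches the bound in (iii) up to $\eps$. In particular, for each score there is a member of the family on which \croc{} retains at least $(1-\alpha'-\eps)(K-1)$ followers in expectation. This includes Monte Carlo versions and scores learned from $\bX$. The score may depend on $\bxi$ and on the whole family, so it has all the information that Algorithm~\ref{alg} has.

The conditions are met at ordinary levels: for $\alpha=0.1$ they ask for $\xi_1\ge10$ and $\Delta\ge32$. A symbol consists of at most $3nq$ field elements. With the smallest admissible prime, the length of an observation and the running time of the algorithm are polynomial in $n$, $K$ and $1/\eps$. Since $\Xcal$ is finite, the example can also be embedded in the real line.

The same construction applies to localization in a single stream, where a valid set must cover the changepoint $\xi\in[n-1]$.

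\begin{corollary}\label{cor:conch}
Let $n\ge20$ be even, $\alpha\in(0,1)$, and $Q_\theta=(P_0^\theta)^{n/2}\otimes(P_1^\theta)^{n/2}$. There is a level-$\alpha$ confidence set for $\xi$, valid for arbitrary independent i.i.d.\ segments, whose size is at most $1+2/(\pi\alpha^2)$ with probability at least $1-\eps_q$ under every $Q_\theta$. Every \conch{} set at level $\alpha'$ has expected size at least $(1-\alpha'-\eps_q)(n-1)$ under $\E_\theta Q_\theta$.
\end{corollary}

\section{Sharpness of the threshold}\label{sec:sharp}

We now show that no other construction gives the separation of Theorem~\ref{thm:main} at a much smaller level. Call a family of laws satisfying Assumption~\ref{ass:iid} \emph{dominated} if all its pre- and post-change distributions have densities with respect to one $\sigma$-finite measure. In this section $\Xcal$ is arbitrary, and $\overline\Delta=\max_k(\xi_k-\xi_1)$ is the largest lag.

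\begin{theorem}\label{thm:converse}
Fix $\tau\in(0,1/2)$. Let $\bxi\in[\tau n,(1-\tau)n]^K$ satisfy $2\le\xi_1<\xi_2$, $\xi_2<\xi_k$ for $k\ge3$, and $\Delta\ge4$. Let $\Fcal$ be a dominated family of laws satisfying Assumption~\ref{ass:iid} with configuration $\bxi$. Suppose that $C$ is i.i.d.-valid on $\Rall$ at level $\alpha$, and that $Q(C=\{1\})\ge1-\eps$ for all $Q\in\Fcal$. Put
\[
\omega=\sqrt\eps+2\bigl(\alpha^2\,\overline\Delta\bigr)^{1/4}.
\]
Then for every $\alpha'\in(0,1)$ there is a score whose \croc{} set $\Kcal$ on $\Rall$ at level $\alpha'$ satisfies
\[
\max_{k\ge2}\ \sup_{Q\in\Fcal}Q(k\in\Kcal)\le\frac8{\alpha'}\Bigl(e^{-\tau\lfloor\Delta/2\rfloor}+2\omega^{\tau/7}\Bigr).
\]
\end{theorem}

To compare the two theorems, take $K=2$, $\tau n\le\xi_1<\xi_2\le n/2$ and $\Delta\to\infty$. For large $n$, Theorem~\ref{thm:main} applies at level $(\pi\Delta)^{-1/2}$ with $\eps\to0$, and \croc{} has asymptotically trivial power at every fixed level. If instead $\alpha=o(\Delta^{-1/2})$ and $\eps\to0$, then $\omega\to0$, and at every fixed level some \croc{} set excludes the follower with probability tending to one.

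The proof has two parts. First, at level $o(\Delta^{-1/2})$ the evidence available from multisets is insufficient, so $C$ must detect a reshuffling of the data across the entire lead. Second, a spectral comparison shows that a reshuffling across half of the lead can then be detected too. The second step is needed because \croc{} must also reject configurations that place both changes inside the gap.

\section{Extensions}\label{sec:ext}

\subsection{Bounded likelihood ratios}

The pre- and post-change distributions in Theorem~\ref{thm:main} have disjoint supports. This is not essential.

\begin{proposition}\label{prop:bounded}
Fix $\alpha,\eps\in(0,1)$ and put $\eta=\alpha^2\eps/32$. For all sufficiently large multiples $n$ of $8$ and all $K\ge2$, there is a finite family $(Q_{\boldsymbol\theta})$ satisfying Assumption~\ref{ass:iid} with $\bxi=(n/4,n/2,\ldots,n/2)$ and the following properties. In every stream, the log-likelihood ratio takes only the values $\pm\log((1-\eta)/\eta)$. Some set $C$, i.i.d.-valid on $\Rall$ at level $\alpha$, has $Q_{\boldsymbol\theta}(k\notin C)\ge1-\eps$ for all $\boldsymbol\theta$ and all $k\ge2$. Conclusion (iii) of Theorem~\ref{thm:main} holds.
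\end{proposition}

To the oracle score of \citet{croc}, which knows the keys, these are Bernoulli streams with fixed parameters. They meet the conditions of the sharpness theorem in that paper when $K\to\infty$ and $K\log K=o(n)$. Thus, in a regime covered by that theorem, no score learned from $\bX$ has more than essentially trivial average power, although an i.i.d.-valid method succeeds without the oracle.

\subsection{Followers with a common changepoint}

The Gaussian experiment of \citet[Section~7.1]{croc} uses the constraint set $\Rcom$. Under this constraint the certificates of the followers multiply.

\begin{proposition}\label{prop:common}
Let $n\ge20$, $\bxi=(s,r,\ldots,r)$ and $a=\min(r,n-r)$, with $2\le s<a$. Choose $q$ as in Theorem~\ref{thm:main}. For every integer $c$ with $s\le c<a$, Algorithm~\ref{alg} is i.i.d.-valid on $\Rcom$ at level
\[
\max\Bigl\{\tbinom{c+1}{s}^{-1},\ \bigl(\pi(a-c)\bigr)^{-(K-1)/2}\Bigr\}.
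\]
Conclusions (ii) and (iii) of Theorem~\ref{thm:main} hold.
\end{proposition}

For example, take the dimensions of that experiment: $n=80$, $K=10$, $s=20$ and $r=50$. The choice $c=25$ gives a level below $5\times10^{-6}$. On our family, Algorithm~\ref{alg} isolates the root at that level with probability at least $1-\eps$. Every \croc{} set at level $0.1$ retains each follower with average probability at least $0.9-\eps$.

\section{Discussion}\label{sec:disc}

The universality theorem of \citet{croc} is correct under its hypothesis, and our results show how much that hypothesis matters. Once validity is required only for i.i.d.\ segments, optimizing over conformal scores can give essentially trivial power on a problem that another method solves. Consequently, a lower bound proved for all conformal scores is not automatically a lower bound for the i.i.d.\ problem.

Our example is artificial. Its alphabet is large, its distributions depend on $n$, and additional samples from the same law would reveal the colors. It therefore says nothing against \croc{} on natural data or with an external training set. Theorem~\ref{thm:converse} is an existence result, and it does not preserve the level of the original procedure. We leave open how small the alphabet can be, and which regularity conditions restore approximate universality at fixed levels.

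\appendix
\section{Proofs}\label{app}

\subsection{Algebraic lemmas}

The first lemma records the standard properties of sharing by symmetric bivariate polynomials. We include its proof for completeness.

\begin{lemma}\label{lem:vss}
Let $D\ge0$ and $T\subseteq V$.
\begin{enumerate}[(i)]
\item If $(R_u)_{u\in T}$ are polynomials of degree at most $D$ with $R_u(u')=R_{u'}(u)$ for all $u,u'\in T$, then $u\mapsto R_u(0)$ agrees on $T$ with a polynomial of degree at most $D$.
\item Let $p$ have degree at most $D$, and draw $\tilde p$ as in Section~\ref{sec:method}. The law of $(\tilde p(u,\cdot))_{u\in T}$ depends on $p$ only through $(p(u))_{u\in T}$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), interpolation suffices if $|T|\le D+1$. Otherwise, fix distinct $v_0,\ldots,v_D\in T$, and let $\lambda_0,\ldots,\lambda_D$ be their Lagrange coefficients for evaluation at zero. For every $u\in T$,
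\[
R_u(0)=\sum_i\lambda_iR_u(v_i)=\sum_i\lambda_iR_{v_i}(u).
\]
The right side is a polynomial in $u$ of degree at most $D$.

For (ii), let $p'\ne p$ have degree at most $D$ and agree with $p$ on $T$. Then $p'-p=Zr$, where $Z(y)=\prod_{u\in T}(1-y/u)$ and $\deg r\le D-|T|$. The polynomial
\[
\Lambda(y,z)=Z(y)Z(z)\bigl(r(y)+r(z)-r(0)\bigr)
\]
is symmetric and has degree at most $D$ in each variable. It satisfies $\Lambda(y,0)=p'(y)-p(y)$, and $\Lambda(u,\cdot)=0$ for $u\in T$. Adding $\Lambda$ is therefore a bijection from the possible values of $\tilde p$ to those of $\tilde p'$ that preserves the rows indexed by $T$.
\end{proof}

\begin{lemma}\label{lem:clique}
Let $\mathcal U\subseteq\Xcal$ be a set of at least $2n$ pairwise compatible symbols. There is a balanced coloring $\chi$ such that the count of any $n$ distinct members of $\mathcal U$ equals the number of their labels with color $0$.
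\end{lemma}

\begin{proof}
Let $W$ be the set of labels in $\mathcal U$, so $|W|\ge2n$. Write $F_v^u,G_v^u,H^u$ for the components of the symbol with label $u$. Lemma~\ref{lem:vss}(i) gives polynomials $f_v,g_v,h$, obeying their degree bounds, such that
\[
f_v(u)=F_v^u(0),\quad g_v(u)=G_v^u(0)\quad(u\in W\setminus\{v\}),\qquad h(u)=H^u(0)\quad(u\in W).
\]
The polynomial $f_v(y)^2-f_v(y)-yg_v(y)$ has degree at most $2n-2$. By \eqref{eq:local} it has at least $2n-1$ roots, so it is zero. Hence $\chi(v):=f_v(0)\in\{0,1\}$ for every $v\in V$.

Likewise, $\sum_{v\in V}(1-y/v)f_v(y)-N-yh(y)$ has degree at most $n$ and vanishes on $W$, so it is zero. Setting $y=0$ gives $\sum_v\chi(v)=N$ in $\F_q$. Both sides are integers between $0$ and $q-1$, so $\chi$ is balanced.

Finally, take $n$ members of $\mathcal U$, with label set $T$. For $v\notin T$, the interpolating polynomial that defines $\hat\chi(v)$ is $f_v$. Thus $\hat\chi(v)=\chi(v)$, and the count is
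\[
N-|\{v\notin T:\chi(v)=0\}|=|\{v\in T:\chi(v)=0\}|.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:key}}

Under $P_\sigma^\theta$, write $X_i=M_\theta(U_i)$, and let $\mathcal D$ be the event that $U_1,\ldots,U_n$ are distinct. For every key,
\[
\P(\mathcal D^c\mid\theta)\le\binom n2\Big/N\le\eps_q.
\]
Also $N\ge n$, so $\mathcal D$ has positive probability.

\paragraph{Part (i).}
On $\mathcal D$, the symbols are pairwise compatible because the bivariate polynomials are symmetric. For each absent label $v$, interpolation recovers $f_v$, so $\hat\chi(v)=\chi(v)$. Exactly $N-a$ absent labels have color $0$. Hence the count is $a$.

\paragraph{Part (ii).}
Draw the key at random and condition on $\mathcal D$. We show in three stages that the conditional law of $(X_1,\ldots,X_n)$ depends on $\sigma$ only through $a$. Put $U=(U_1,\ldots,U_n)$ and $T=\{U_1,\ldots,U_n\}$.

First, $(U,\chi)$ is uniform among the pairs in which $U$ has distinct entries, $\chi$ is balanced, and $\chi(U_i)=\sigma_i$ for all $i$. Thus $U$ is a uniform tuple of distinct labels. Given $U$, the restriction $\chi|_{V\setminus T}$ is uniform among the colorings with $N-a$ zeros. The law of $(U,\chi|_{V\setminus T})$ therefore depends only on $a$.

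Second, condition on $(U,\chi)$ and consider the \emph{shares} $f_v(u)$, for $v\in V$ and $u\in T\setminus\{v\}$. They are independent across $v$. For $v\notin T$, their law is determined by $T$ and $\chi(v)$. For $v\in T$, they are the values of $f_v$ at $n-1$ distinct nonzero points. By interpolation these values are uniform on $\F_q^{n-1}$, whatever $\chi(v)$ is. So the joint law of $U$ and the shares depends only on $a$.

Third, condition on $U$, $\chi$ and all the $f_v$. The bivariate polynomials are then independent. By Lemma~\ref{lem:vss}(ii), the law of the rows that appear in $X_1,\ldots,X_n$ depends only on $U$ and the values
\[
f_v(u),\ g_v(u)\quad(v\in V,\ u\in T\setminus\{v\}),\qquad h(u)\quad(u\in T).
\]
By \eqref{eq:gh}, all of these are functions of $U$ and the shares. In particular, $h(u)$ does not involve $f_u(u)$, whose coefficient is $1-u/u=0$.

Call the resulting conditional law $\nu_a$. Permuting the observations has the same effect as permuting $\sigma$, so $\nu_a$ is exchangeable. Removing the conditioning changes the law by at most $\P(\mathcal D^c)\le\eps_q$ in total variation.

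\paragraph{Part (iii).}
We use the weight-shifting argument of \citet{mst} and \citet{fr} to reduce to sets of pairwise compatible symbols. The aim of building a highly symmetric structure while controlling its cliques also appears in \citet{ho}.

Put $m=n-t$. Since $t<n/2$, we have $m>n/2$, and hence $m\ge11$. Condition on $(X_1,\ldots,X_t)=(x_1,\ldots,x_t)$. For a law $\rho$ on $\Xcal$, let $\Phi(\rho)$ be the probability of $E_a$ when the remaining entries are i.i.d.\ from $\rho$. This is a polynomial on a compact simplex. Choose a maximizer $\rho$ with support of minimal size. We may assume that $\Phi(\rho)>0$, which forces $x_1,\ldots,x_t$ to be pairwise compatible.

Every point in the support of $\rho$ is compatible with every $x_i$. Otherwise that point would occur in no accepted completion, and deleting it and renormalizing would increase $\Phi$.

Any two distinct points $x,x'$ in the support are also compatible. Otherwise no accepted tuple would contain both, and no accepted tuple contains a repeated symbol. The function $\lambda\mapsto\Phi(\rho+\lambda(\delta_x-\delta_{x'}))$ would then be affine on $[-\rho(x),\rho(x')]$. It has an interior maximum, so it would be constant, and an endpoint would give a maximizer with smaller support.

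Thus $\mathcal U=\{x_1,\ldots,x_t\}\cup\operatorname{supp}\rho$ is pairwise compatible and has $t+|\operatorname{supp}\rho|$ elements. There are two cases.

\emph{Case 1: $|\mathcal U|<2n$.} The support has at most $2n-t=n+m\le3m$ points, and $E_a$ requires the $m$ draws to be distinct. By Maclaurin's inequality, the probability of distinct draws from $3m$ points is largest for the uniform law. Therefore
\[
\Phi(\rho)\le\prod_{i=0}^{m-1}\Bigl(1-\frac i{3m}\Bigr)\le e^{-(m-1)/6}\le\frac1{\sqrt{2m}}\le\beta(m,d).
\]
The third inequality holds for $m\ge11$, and the last follows from \eqref{eq:stirling}.

\emph{Case 2: $|\mathcal U|\ge2n$.} Take $\chi$ from Lemma~\ref{lem:clique}, and let $a_0\in\{0,\ldots,t\}$ be the number of $x_1,\ldots,x_t$ with color $0$. The event $E_a$ requires exactly $r=a-a_0$ of the $m$ draws to have color $0$. We have $r\ge a-t\ge d$ and $m-r\ge n-a-t\ge d$. The number of such draws is binomial, so $\Phi(\rho)\le\beta(m,r)$.

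Write $\beta(m,r)=b_rb_{m-r}/b_m$ with $b_r=r^r/r!$. The ratio $b_{r+1}/b_r=(1+1/r)^r$ increases in $r$, so $r\mapsto\beta(m,r)$ is log-convex. It is also symmetric about $m/2$. Hence $\beta(m,r)\le\beta(m,d)$ for $d\le r\le m-d$.

Finally, $m-d=\max(a,n-a)\ge d$, so \eqref{eq:stirling} gives $\beta(m,d)\le(\pi d)^{-1/2}$. \hfill$\square$

\subsection{Proofs for Section~\ref{sec:failure}}

\paragraph{Proof of Theorem~\ref{thm:main}.}
Put $s=\xi_1$. Since $1/s\le\alpha<1$, we have $s\ge2$.

For (i), consider a law with i.i.d.\ segments, configuration $\bt$ and root $k$. The set $C$ always contains $1$, so assume $k\ge2$. Miscoverage requires both $\bX^{[1]}=\mathtt0^s\mathtt1^{n-s}$ and $\bX^{[k]}\in E_{\xi_k}$. If $t_k<s$, Theorem~\ref{thm:key}(iii) bounds the probability of the second event by $(\pi(\xi_k-t_k))^{-1/2}\le\alpha$. If $t_k\ge s$, then $t_1\ge s+1$, and the first $s+1$ entries of stream $1$ are i.i.d. All $s+1$ arrangements of $\mathtt0^s\mathtt1$ are equally likely, so the first event has probability at most $1/(s+1)\le\alpha$. Each case uses the marginal law of only one stream.

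Part (ii) follows from Theorem~\ref{thm:key}(i) and $(K-1)\eps_q\le\eps$.

For (iii), Theorem~\ref{thm:key}(ii) shows that $\E_{\boldsymbol\theta}Q_{\boldsymbol\theta}$ is within total variation distance $\eps$ of
\[
\nu=\delta_{\mathtt0^s\mathtt1^{n-s}}\otimes\nu_{\xi_2}\otimes\cdots\otimes\nu_{\xi_K}.
\]
Fix $k\ge2$, and let $t_k=s-1$ and $t_j=s$ for $j\ne k$. Then $\bt\in\Rcom$ has root $k$, and $\nu$ is invariant under $\Pi_{\bt}$. So $\nu$ is a mixture of uniform laws on orbits of $\Pi_{\bt}$. Each of these satisfies Assumption~\ref{ass:exch} with configuration $\bt$. Hence $\nu(k\notin\Kcal)\le\alpha'$, which proves (iii). \hfill$\square$

\paragraph{Proof of Corollary~\ref{cor:conch}.}
On $E_{n/2}$, report $\{t\in[n-1]:|t-n/2|<1/(\pi\alpha^2)\}$. Otherwise report $[n-1]$. If the true changepoint is $t\ne n/2$, Theorem~\ref{thm:key}(iii) gives $\P(E_{n/2})\le(\pi|t-n/2|)^{-1/2}$. For $t>n/2$ we apply it to the reversed sequence, using the symmetry of $E_{n/2}$. This proves validity, and the size bound follows from part (i).

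Under the exchangeable law $\nu_{n/2}$, each of the $n-1$ \conch{} permutation $p$-values exceeds $\alpha'$ with probability at least $1-\alpha'$. Apply part (ii) and sum over $t$. \hfill$\square$

\subsection{Auxiliary lemmas for the converse}

The first lemma is elementary. Its case $d=1$, where the constant is about $1/e$, plays a similar role in \citet{vovk25}.

\begin{lemma}\label{lem:dom}
Let $0<d<m$, and let $L$ be the law of a uniformly permuted sample from $P^{d}\otimes(P')^{m-d}$. Then, as measures,
\[
\beta(m,d)\,L\le\Bigl(\frac dmP+\Bigl(1-\frac dm\Bigr)P'\Bigr)^{m}.
\]
\end{lemma}

\begin{proof}
Sample the right side by first choosing a mixture component for each entry. With probability $\beta(m,d)$, exactly $d$ entries choose $P$. The conditional law on this event is $L$.
\end{proof}

\begin{lemma}\label{lem:spec}
Let the permutations of $[n]$ act by linear isometries on a real Hilbert space. Let $\psi$ be a unit vector fixed by every permutation that preserves $[a]$. Put $\kappa(d)=\langle\psi,A_d\psi\rangle$, where $A_d$ averages over the permutations of $\{a-d+1,\ldots,n\}$. If $\tau\in(0,1/2)$, $1\le d\le D\le3d$ and $\min(a-D+1,\,n-a)\ge\tau n$, then
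\[
\kappa(d)\le e^{-\tau d}+2\kappa(D)^{\tau/7}.
\]
\end{lemma}

\begin{proof}
For an $a$-element set $I\subseteq[n]$, define $\psi_I=g\psi$, where $g$ is any permutation that maps $[a]$ to $I$. The Gram matrix $R(I,I')=\langle\psi_I,\psi_{I'}\rangle$ is positive semidefinite, has unit diagonal, and is invariant under relabeling $[n]$.

Let $M_d$ be the transition matrix that removes $d$ uniformly chosen elements from $I$ and then completes the remaining set to a uniformly chosen $a$-element set. By invariance,
\[
\kappa(d)=\operatorname{tr}(M_dR)\Big/\binom na.
\]
We use the classical spectral decomposition of the Johnson scheme \citep[Chapter~6]{gm}. There is an orthogonal decomposition into subspaces $V_j$, $0\le j\le\min(a,n-a)$, not depending on $d$, such that $M_d$ acts on $V_j$ as the scalar
\[
\lambda_j(d)=\frac{\binom{a-j}{d}\binom{n-a+d-j}{d}}{\binom ad\binom{n-a+d}{d}}
=\prod_{i=0}^{d-1}\Bigl(1-\frac j{a-i}\Bigr)_+\Bigl(1-\frac j{n-a+1+i}\Bigr).
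\]
Let $J_j$ be the orthogonal projection onto $V_j$, and put $w_j=\operatorname{tr}(J_jR)/\binom na$. These weights are nonnegative and sum to one, and $\kappa(d)=\sum_jw_j\lambda_j(d)$. The same formula holds for $D$, so $\kappa(D)\in[0,1]$.

Set $\gamma=\max\{e^{-\tau d},\kappa(D)^{\tau/7}\}$, and suppose that $\lambda_j(d)>\gamma$. Since $\lambda_j(d)\le e^{-2jd/n}$, we get $2jd/n<\log(1/\gamma)\le\tau d$. In particular $j/(\tau n)<1/2$. Every denominator in the product for $\lambda_j(D)$ is at least $\tau n$. Using $1-x\ge e^{-2x}$ on $[0,1/2]$,
\[
\lambda_j(D)\ge\Bigl(1-\frac j{\tau n}\Bigr)^{2D}\ge e^{-12jd/(\tau n)}\ge\gamma^{6/\tau}.
\]
Splitting the sum for $\kappa(d)$ according to whether $\lambda_j(d)>\gamma$ gives
\[
\kappa(d)\le\gamma+\gamma^{-6/\tau}\kappa(D)\le\gamma+\kappa(D)^{1/7}\le e^{-\tau d}+2\kappa(D)^{\tau/7}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:converse}}

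Put $s=\xi_1$, $c=s+\lfloor\Delta/2\rfloor$ and $\zeta=e^{-\tau\lfloor\Delta/2\rfloor}+2\omega^{\tau/7}$. We define groups $\Gamma'_k\subseteq\Gamma_k$ that act on stream $k$ alone.
\begin{itemize}
\item For $k\ge2$, $\Gamma_k$ permutes the positions $s,\ldots,n$, and $\Gamma'_k$ permutes $c+1,\ldots,n$.
\item $\Gamma_1$ permutes the positions $1,\ldots,\xi_2+1$, and $\Gamma_1'$ permutes $1,\ldots,c$.
\end{itemize}
Let $A_\Gamma$ denote averaging over a group $\Gamma$. All integrals are with respect to $\mu$, the $nK$-fold product of the dominating measure. This measure is invariant under all the groups.

\paragraph{Step 1: The set $C$ detects the long shuffles.}
Fix $Q\in\Fcal$, and let $Q^{\Gamma_k}$ be the law of the data after a uniform element of $\Gamma_k$ is applied.

For $k\ge2$, put $D_k=\xi_k-s+1$. By Lemma~\ref{lem:dom}, $\beta(n-s+1,D_k)\,Q^{\Gamma_k}$ is bounded above by a law satisfying Assumption~\ref{ass:iid} in which stream $k$ changes at $s-1$ and the other streams are unaltered. Its root is $k$.

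For $k=1$, put $D_1=\Delta+1$. Similarly, $\beta(\xi_2+1,D_1)\,Q^{\Gamma_1}$ is bounded above by such a law in which stream $1$ changes at $\xi_2+1$. Its root is $2$, because $\xi_2<\xi_j$ for $j\ge3$.

Under each of these dominating laws, $C=\{1\}$ has probability at most $\alpha$. By \eqref{eq:stirling} and $D_k\le2\overline\Delta$, we conclude that for every $k\in[K]$,
\begin{equation}\label{eq:long}
Q^{\Gamma_k}(C=\{1\})\le\alpha\sqrt{8D_k}\le4\alpha\,\overline\Delta^{1/2}.
\end{equation}

\paragraph{Step 2: From long shuffles to short shuffles.}
Let $\bar Q$ be a finite mixture of members of $\Fcal$, and let $\psi$ be the square root of its density. Then $\psi$ is a unit vector in $L^2(\mu)$ fixed by $\Pi_{\bxi}$. Let $\phi(\mathbf x)$ be the probability that $C=\{1\}$ given the data $\mathbf x$. Jensen's inequality gives $A_{\Gamma_k}\psi\le(A_{\Gamma_k}\psi^2)^{1/2}$. Write $1=(1-\phi)+\phi$ and apply the Cauchy--Schwarz inequality to each part. Together with \eqref{eq:long}, this yields
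\[
\langle\psi,A_{\Gamma_k}\psi\rangle\le\Bigl(\int(1-\phi)\psi^2\Bigr)^{1/2}+\Bigl(\int\phi\,A_{\Gamma_k}\psi^2\Bigr)^{1/2}\le\omega.
\]

Now apply Lemma~\ref{lem:spec} to the action on stream $k$. For $k\ge2$, take $a=\xi_k$, $d=\xi_k-c$ and $D=D_k$. Then $D\le2d+1$ and $a-D+1=s\ge\tau n$. For $k=1$, reverse time and take $a=n-s$, $d=c-s$ and $D=D_1$. Then $D\le2d+2$ and $a-D+1=n-\xi_2\ge\tau n$. In both cases $n-a\ge\tau n$ and $d\ge\lfloor\Delta/2\rfloor\ge2$, so $d\le D\le3d$. Therefore
\begin{equation}\label{eq:short}
\langle\psi,A_{\Gamma'_k}\psi\rangle\le\zeta\qquad\text{for every }k\in[K].
\end{equation}

\paragraph{Step 3: One permutation test for the whole family.}
Fix $k$, and let
\[
\mathcal T_k=\{\varphi\in L^\infty(\mu):0\le\varphi\le1,\ A_{\Gamma_k'}\varphi\le\alpha'/2\}.
\]
For a given $\bar Q$, the test $\varphi=\One{\psi>(2/\alpha')A_{\Gamma_k'}\psi}$ lies in $\mathcal T_k$, by Markov's inequality on each orbit. By \eqref{eq:short},
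\[
\E_{\bar Q}[1-\varphi]=\int\psi^2\,\One{\psi\le(2/\alpha')A_{\Gamma'_k}\psi}\le\frac2{\alpha'}\langle\psi,A_{\Gamma'_k}\psi\rangle\le\frac{2\zeta}{\alpha'}.
\]
The set $\mathcal T_k$ is convex and weak-$*$ compact. The finite mixtures form a convex subset of $L^1(\mu)$, and $\E_{\bar Q}[1-\varphi]$ is affine and continuous in each argument. Under these conditions the minimax theorem \citep{sion} allows us to interchange the minimum over $\varphi$ and the supremum over $\bar Q$. Hence a single $\varphi_k\in\mathcal T_k$ satisfies $\E_Q[1-\varphi_k]\le2\zeta/\alpha'$ for all $Q\in\Fcal$.

Take a $[0,1]$-valued version of $\varphi_k$, and set it to zero on the invariant null set where $A_{\Gamma_k'}\varphi_k>\alpha'/2$. Let $B_k=\{\varphi_k\ge1/2\}$. By Markov's inequality, $B_k$ has probability at most $\alpha'$ under every $\Gamma_k'$-invariant law, and $Q(B_k^c)\le4\zeta/\alpha'$ for all $Q\in\Fcal$.

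\paragraph{Step 4: Completing the proof.}
Define
\[
\Kcal=\{1\}\cup\{k\ge2:\bX\notin B_1\cap B_k\}.
\]
Consider a law satisfying Assumption~\ref{ass:exch} with configuration $\bt$ and root $k\ge2$. If $t_k\le c$, the law is $\Gamma_k'$-invariant. Otherwise $t_1>t_k>c$, and it is $\Gamma_1'$-invariant. In either case $\P(k\notin\Kcal)\le\alpha'$.

Thus $\Kcal$ is non-randomized and exchangeably valid on $\Rall$. By Theorem~4.1 of \citet{croc}, it is a \croc{} set. For $Q\in\Fcal$ and $k\ge2$, we have $Q(k\in\Kcal)\le Q(B_1^c)+Q(B_k^c)\le8\zeta/\alpha'$. \hfill$\square$

\subsection{Proofs for Section~\ref{sec:ext}}

\paragraph{Proof of Proposition~\ref{prop:bounded}.}
Choose $q$ with $K\eps_q\le\eps/3$. In each stream of the family of Section~\ref{sec:failure}, replace the pair $(P_0,P_1)$ by
\[
\bigl((1-\eta)P_0+\eta P_1,\ \eta P_0+(1-\eta)P_1\bigr).
\]
The original supports are disjoint, which gives the stated log-likelihood ratios. A follower is now generated by drawing a color pattern $\sigma$, independently of its key, and then sampling from $P_\sigma^\theta$. The number of zeros in $\sigma$ has mean $n/2$ and variance at most $\eta n$.

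By Theorem~\ref{thm:key}(ii), the average law of a follower is within $\eps_q$ of a mixture of the $\nu_a$, which is exchangeable. The law of stream $1$ is invariant under permutations within its two segments. The proof of Theorem~\ref{thm:main}(iii) uses only these two facts, so its conclusion holds.

Put $w=\sqrt{3\eta n/\eps}$ and $E=\bigcup_{|a-n/2|\le w}E_a$. Let $B$ be the event that, in stream $1$, the frequency of $\mathtt1$ on the positions $(n/4,3n/8]$ exceeds its frequency on $[1,n/8]$ by at least $1/2$. Let $C$ contain $1$, and let it exclude $k\ge2$ exactly when $B$ occurs and $\bX^{[k]}\in E$.

For validity, consider a law satisfying Assumption~\ref{ass:iid} with configuration $\bt$ and root $k\ge2$. If $t_k\ge3n/8$, then $t_1>3n/8$, and Hoeffding's inequality gives $\P(B)\le e^{-n/64}$. Otherwise, for large $n$, Theorem~\ref{thm:key}(iii) gives
\[
\P(\bX^{[k]}\in E)\le\frac{2w+1}{\sqrt{\pi(n/8-w)}}\longrightarrow\sqrt{\frac{96\eta}{\pi\eps}}=\alpha\sqrt{3/\pi}<\alpha.
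\]
So $C$ is valid for all large $n$.

Under $Q_{\boldsymbol\theta}$, the difference of frequencies has mean $1-2\eta\ge3/4$, so $\P(B^c)\le e^{-n/256}$. Chebyshev's inequality and Theorem~\ref{thm:key}(i) give $\P(\bX^{[k]}\notin E)\le\eps/3+\eps_q$. For large $n$, the sum of these bounds is at most $\eps$. \hfill$\square$

\paragraph{Proof of Proposition~\ref{prop:common}.}
Consider a law satisfying Assumption~\ref{ass:iid} with $\bt\in\Rcom$ and root $k\ge2$. Stream $1$ is then a follower, so $t_j\le t_1$ for every $j$.

If $t_1>c$, the first $c+1$ entries of stream $1$ are i.i.d. They equal $\mathtt0^s\mathtt1^{c+1-s}$ with probability at most $\binom{c+1}s^{-1}$. If $t_1\le c$, independence across streams and Theorem~\ref{thm:key}(iii) give
\[
\P\bigl(\bX^{[j]}\in E_r\text{ for all }j\ge2\bigr)\le\prod_{j=2}^K\bigl(\pi(a-t_j)\bigr)^{-1/2}\le\bigl(\pi(a-c)\bigr)^{-(K-1)/2}.
\]
This proves validity. The proofs of parts (ii) and (iii) of Theorem~\ref{thm:main} use only $s\ge2$ and the choice of $q$, so they apply unchanged. \hfill$\square$

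\end{document}
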